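# A Short Proof of the Lifted Cover Inequalities for Distributionally Robust Chance-Constrained Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the global lifted cover inequalities of Wang, Li and Mehrotra for chance-constrained assignment with finite support and an arbitrary nonempty ambiguity set. Their validity was obtained from a seed inequality by three rounds of lifting. We prove it in one step, by comparing a feasible point with a single reference point. The coefficients are unchanged. The inequality is valid exactly when the reference point is infeasible, and this is so whenever the cover comes from one of the lifted scenarios. The same comparison gives the single-scenario inequalities, which define facets of the bilinear knapsack polytope if the cover is minimal, has at most one item more than the bin allows, and has feasible up-lifting problems. We also prove the big-M reformulation on which the coefficients depend, and the convergence of the probability cut algorithm given an exact oracle and one amendment. The unamended algorithm can return a suboptimal solution.

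*Key words:* chance constraints, ambiguity set, cover inequalities, sequential lifting, facets

## 1. Introduction

A chance-constrained assignment problem asks for a cheapest placement of items of uncertain weight into bins, such that each bin overflows with probability at most $\varepsilon\in[0,1)$. In the distributionally robust version, this must hold for a whole family of distributions:

$$\text{(DR-CAP)}\qquad \underset{y\in\{0,1\}^{\mathcal I\times\mathcal J}}{\text{minimize}}\ \sum_{i\in\mathcal I}\sum_{j\in\mathcal J}c_{ij}y_{ij}\tag{1a}$$

$$\text{subject to}\quad \sum_{j\in\mathcal J}y_{ij}=1,\qquad\forall i\in\mathcal I,\tag{1b}$$

$$\sum_{i\in\mathcal I}y_{ij}\le\rho_j,\qquad\forall j\in\mathcal J,\tag{1c}$$

$$\inf_{p\in\mathscr P}\ p\big(\{\omega\in\Omega:\xi^\omega\cdot y_j\le t_j\}\big)\ge1-\varepsilon,\qquad\forall j\in\mathcal J.\tag{1d}$$

Here $\mathcal I$, $\mathcal J$ and $\Omega$ are finite sets of items, bins and scenarios, and $y_j=(y_{ij})_{i\in\mathcal I}$. Scenario $\omega$ has weight vector $\xi^\omega\ge0$. Bin $j$ has capacity $t_j\ge0$ and an integer item limit $\rho_j\ge1$. The ambiguity set $\mathscr P$ is any nonempty set of probability vectors on $\Omega$. If it has one element, we obtain the nominal problem (CAP).

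Wang, Li and Mehrotra (2022), hereafter WLM, developed an exact method for these problems. We use the numbering of their accepted manuscript of April 2021. They do not single out a main theorem. We take it to be their Theorem 2, the validity of the global lifted cover inequalities, which rests on the longest chain of arguments. That chain includes their big-M reformulation (their Theorem 1), so we prove both.

### 1.1. Big-M Coefficients in Chance-Constrained Programs

Bounding a big-M coefficient by a quantile of single-scenario optima is an idea found in Luedtke (2014), Qiu et al. (2014) and Song et al. (2014). WLM extended it to general ambiguity sets on a finite support. Ho-Nguyen et al. (2020) used quantile strengthening under Wasserstein ambiguity, and Yang et al. (2026) used it in contextual models. Küçükyavuz and Jiang (2021) survey the area. Section 2 gives a direct form of this known argument.

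### 1.2. Lifted Cover Inequalities

Sequential lifting goes back to Padberg (1975) and Wolsey (1976). Gu et al. (1998) studied its computational use for covers. Kaparis and Letchford (2008) lifted over several knapsack rows using rounded LP bounds, and Wang et al. (2021) lifted covers for a bilinear knapsack set. The usual treatment starts from a seed inequality that is valid for a restricted set. It then frees the variables one at a time, with one rule for up-lifting and another for down-lifting (Nemhauser and Wolsey 1988, Chen and Dai 2018).

WLM follow this plan. They establish the seed (Proposition 4), up-lifting (Lemma 1) and down-lifting (Lemma 2). They carry these over to several scenarios (Sections 3.2.1 and 3.2.2), and then lift the scenario variables (Appendix B.8).

Our proof uses three earlier ideas. An inequality that excludes one binary point is the theme of Balas and Jeroslow (1972). Choosing the last variable that leaves its fixed value is a device WLM use within two of their stages (Appendices B.7 and B.8). Triangular systems of tight points are the standard way to show that lifting gives facets.

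### 1.3. Contributions of This Paper

The inequalities are those of WLM, and the contribution is the proof.

- We write the inequality as $a\cdot v\le a\cdot v^\circ-1$ for one binary point $v^\circ$. The unit coefficients of the cover and the three lifting formulas then satisfy a single identity.
- If $v^\circ$ is infeasible, validity follows by using this identity once, at the last coordinate where a feasible point differs from $v^\circ$. No seed inequality, lifting theorem or intermediate valid inequality is needed. One argument serves both (CAP) and (DR-CAP).
- The same identity gives the single-scenario results (WLM, Theorems 7–9). Under the conditions stated in Theorem 3(a), one triangular matrix replaces four successive facet arguments.
- We make precise two statements of WLM. Their Theorem 2 can fail if the cover comes from a scenario that is not lifted, a case their separation routine avoids (Example 1). Their convergence theorem requires a small change to the algorithm (Example 2).

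### 1.4. Organization

Section 2 gives the big-M reformulation, and Section 3 states the main theorem and its single-scenario variant. Sections 4 and 5 draw consequences for the algorithm and for joint chance constraints. Section 6 concludes. Appendix A contains the proofs of the theorems, which use no result from the cited papers.

## 2. Model Reformulation

In Sections 2 and 3 we fix a bin and drop the index $j$. Let

$$\mathcal Y=\Big\{y\in\{0,1\}^{\mathcal I}:\sum_i y_i\le\rho\Big\},\qquad \mathcal Q_\omega=\{y\in\mathcal Y:\xi^\omega\cdot y\le t\},\qquad m^\omega(k)=\max_{y\in\mathcal Q_k}\xi^\omega\cdot y .$$

Since $m^\omega(\omega)\le t$, we also have

$$\mathcal Q_\omega=\{y\in\mathcal Y:\xi^\omega\cdot y\le m^\omega(\omega)\}.\tag{2}$$

A binary variable $z_\omega$ records whether scenario $\omega$ is enforced:

$$\mathcal G=\big\{(y,z)\in\mathcal Y\times\{0,1\}^\Omega:\ y\in\mathcal Q_\omega\text{ whenever }z_\omega=1,\ \ p\cdot z\ge1-\varepsilon\ \ \forall p\in\mathscr P\big\}.$$

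This is the set $\mathcal G'_j$ of WLM, and it is their $\mathcal G_j$ when $\mathscr P$ has one element. Call $T\subseteq\Omega$ *heavy* if $\sup_{p\in\mathscr P}p(T)>\varepsilon$.

**Lemma 1.** *If $(y,z)\in\mathcal G$ and $T$ is heavy, then $y\in\mathcal Q_k$ for some $k\in T$.*

*Proof.* Some $p\in\mathscr P$ has $p(T)+p\cdot z>1$, so $z_k=1$ for some $k\in T$. □

For each $\omega$, order the scenarios so that $m^\omega(k_1)\le m^\omega(k_2)\le\cdots$. Let $q$ be the least index for which $\{k_1,\dots,k_q\}$ is heavy, and put $M^\omega=m^\omega(k_q)$. Consider the system

$$\sum_i y_i\le\rho,\qquad p\cdot z\ge1-\varepsilon,\quad\forall p\in\mathscr P,\tag{3a}$$

$$\xi^\omega\cdot y+\big(M^\omega-m^\omega(\omega)\big)z_\omega\le M^\omega,\quad\forall\omega\in\Omega.\tag{3b}$$

The following result is proved in Appendix A.1.

**Theorem 1** (WLM, Proposition 1 and Theorem 1). *The binary solutions of (3) are exactly the points of $\mathcal G$. Replacing (1c) and (1d) by (3), with binary $z$ for each bin, gives an exact reformulation of (DR-CAP).*

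## 3. Valid Inequalities

### 3.1. The Inequality and Its Coefficients

**Definition 1.** A set $\mathcal C\subseteq\mathcal I$ is a *cover* for scenario $\omega$ if $\sum_{i\in\mathcal C}\xi_i^\omega>m^\omega(\omega)$. It is *minimal* if none of its proper subsets is a cover for $\omega$.

Fix $\mathcal D\subseteq\mathcal C\subseteq\mathcal I$ and a nonempty set $\mathcal A\subseteq\Omega$ of scenarios to be lifted ($\Omega_k$ in WLM). The global lifted cover inequality is

$$\sum_{i\in\mathcal C\setminus\mathcal D}y_i+\sum_{i\in\mathcal I\setminus\mathcal C}\alpha_iy_i+\sum_{i\in\mathcal D}\beta_iy_i+\sum_{\omega\in\mathcal A}\gamma_\omega(z_\omega-1)\le|\mathcal C\setminus\mathcal D|+\sum_{i\in\mathcal D}\beta_i-1.\tag{4}$$

List its variables as $v=(v_1,\dots,v_n)$ in the block order $\mathcal C\setminus\mathcal D$, $\mathcal I\setminus\mathcal C$, $\mathcal D$, $\mathcal A$, with any order inside each block. We refer to an item or a lifted scenario by its position in this list. Let $a=(\mathbf 1,\alpha,\beta,\gamma)$ be the coefficient vector. Let the *reference point* $v^\circ$ equal $0$ on $\mathcal I\setminus\mathcal C$ and $1$ elsewhere. Then (4) reads

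$$a\cdot v\le a\cdot v^\circ-1.\tag{5}$$

Each lifting problem of WLM maximizes a partial sum $\sum_{s<r}a_sv_s$ under the fixing

$$v_r=1-v_r^\circ,\qquad v_s=v_s^\circ\quad\text{for all }s>r.\tag{6}$$

The resulting bounds $u_r$ are computed in increasing order of $r$, as follows.

- **Item $r\in(\mathcal I\setminus\mathcal C)\cup\mathcal D$.** For each $\omega\in\mathcal A$, maximize the partial sum over $y\in\mathcal Q_\omega$ subject to (6). Let $u_r$ be the least of these maxima. These are the one-row problems of WLM, Sections 3.2.1 and 3.2.2.
- **Scenario $r\in\mathcal A$.** Maximize the partial sum over $(y,z)\in[0,1]^{\mathcal I}\times[0,1]^\Omega$ subject to (6) and (3), omitting the row of (3b) for scenario $r$. Let $u_r$ be the maximum rounded down. These are the relaxations of WLM's problems (25) and (26), with their (26b) required for each $p\in\mathscr P$.

If a problem at step $r$ is infeasible, WLM's coefficient is undefined. We then put $u_r=0$, although any integer would do. The coefficient at step $r$ is

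$$\alpha_r=|\mathcal C\setminus\mathcal D|-1-u_r,\qquad r\in\mathcal I\setminus\mathcal C,\tag{7a}$$

$$\beta_r=u_r-|\mathcal C\setminus\mathcal D|+1-\sum_{s\in\mathcal D,\,s<r}\beta_s,\qquad r\in\mathcal D,\tag{7b}$$

$$\gamma_r=u_r-|\mathcal C\setminus\mathcal D|+1-\sum_{s\in\mathcal D}\beta_s-\sum_{s\in\mathcal A,\,s<r}\gamma_s,\qquad r\in\mathcal A.\tag{7c}$$

Each step produces integers from integers, so $a$ is integral.

### 3.2. Global Lifted Cover Inequalities

We now state the main theorem, whose second sentence is Theorem 2 of WLM. The proof is in Appendix A.2.

**Theorem 2.** *Inequality (4), with the coefficients (7), is valid for $conv(\mathcal G)$ if and only if no point of $\mathcal G$ has $v=v^\circ$. In particular, it is valid whenever $\mathcal C$ is a cover for some scenario in $\mathcal A$.*

WLM also assume $\inf_{p\in\mathscr P}p(\mathcal A)\ge1-\varepsilon$, which is not needed. Their text allows a cover for any scenario in $\Omega$, whereas their separation routine (Algorithm 4) takes the scenario in $\mathcal A$. The next example shows that the broader reading is false. The first sentence of Theorem 2 identifies every case in which it is true.

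**Example 1.** Take two items, $\rho=t=2$, $\xi^1=(1,1)$, $\xi^2=(2,2)$, $\mathscr P=\{(\frac12,\frac12)\}$ and $\varepsilon=\frac12$. Let $\mathcal A$ consist of the first scenario, and let $\mathcal C=\mathcal I$, which is a minimal cover for the second. The point $y=(1,1)$, $z=(1,0)$ lies in $\mathcal G$ and has $v=v^\circ$. It violates (4) whatever the coefficients are.

### 3.3. Single-Scenario Inequalities

Let $\mathcal A=\{\omega\}$, so that $v=(y,z_\omega)$, and write $f(y)=\sum_{i\in\mathcal I}a_iy_i$. The bilinear knapsack set is

$$\mathcal F_\omega=\{(y,z_\omega)\in\mathcal Y\times\{0,1\}:\ y\in\mathcal Q_\omega\text{ if }z_\omega=1\}.$$

We keep the item coefficients and formula (7c), and change only the last bound $u_n$. The proof of the next theorem is in Appendix A.3.

**Theorem 3** (WLM, Theorems 7–9). *Let $\mathcal C$ be a cover for $\omega$.*

*(a) With $u_n=\max_{y\in\mathcal Y}f(y)$, inequality (4) is valid for $conv(\mathcal F_\omega)$. It defines a facet if $\mathcal C$ is minimal, $|\mathcal C|\le\rho+1$, and the lifting problems for $\mathcal I\setminus\mathcal C$ are feasible.*

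*(b) With $u_n=\max_{k\in T}\max_{y\in\mathcal Q_k}f(y)$ for a heavy set $T$, inequality (4) is valid for $conv(\mathcal G)$.*

**Remark 1.** The feasibility condition in (a) is implicit in WLM. Their $\alpha$ is undefined without it, and their Section 4.1.1 enforces it. Their Theorems 8 and 9 are the cases of (b) in which $T$ is a heavy initial segment of $\Omega\setminus\{\omega\}$, sorted by $\max_{y\in\mathcal Q_k}f(y)$.

## 4. Solution Scheme

Algorithm 1 of WLM applies LP-based branch-and-cut to the reformulation in Theorem 1, initially without the constraints $p\cdot z_j\ge1-\varepsilon$. A node is discarded if its LP is infeasible or cannot improve on the incumbent. At a fractional solution, the algorithm either adds violated inequalities from Section 3 and re-solves, or branches.

At a binary solution $(\hat y,\hat z)$, an oracle finds, for each bin $j$, a vector $\hat p\in\mathscr P$ minimizing $p\cdot\hat z_j$. If $\hat p\cdot\hat z_j<1-\varepsilon$, the algorithm adds the probability cut and the feasibility cut

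$$\hat p\cdot z_j\ge1-\varepsilon,\qquad\qquad\sum_{i:\,\hat y_{ij}=1}(1-y_{ij})\ge1,$$

and re-solves. If no bin fails this test, the solution becomes the incumbent.

The model permits $\hat z_{j\omega}=0$ even when bin $j$ does not overflow in scenario $\omega$. The feasibility cut can therefore remove a feasible assignment.

**Example 2.** Take one item and two bins with costs $0$ and $1$, and let $\rho_j=t_j=1$. Take two scenarios with weights $0$ and $1$, $\mathscr P=\{(\frac12,\frac12)\}$ and $\varepsilon=\frac12$. The rows (3b) do not involve $z$. One optimal vertex of the first LP puts the item in bin 1, with $\hat z_1=(0,0)$ and $\hat z_2=(1,1)$. The feasibility cut then forbids bin 1. The algorithm returns cost $1$, although the optimum is $0$.

Thus WLM's Theorem 3 needs a convention on $\hat z$ that their algorithm does not state. The following version is proved in Appendix A.4.

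**Theorem 4.** *Suppose that the oracle returns exact minimizers, and that before each call at a binary solution, $\hat z_{j\omega}$ is reset to $1$ if $\xi^\omega\cdot\hat y_j\le t_j$ and to $0$ otherwise. Then the algorithm stops after finitely many iterations. It returns an optimal solution of (DR-CAP) if that problem is feasible, and no solution otherwise.*

## 5. Joint Chance Constraints

Suppose that all bins must respect their capacities simultaneously with probability at least $1-\varepsilon$, for every $p\in\mathscr P$. This is modeled by one vector $z$ shared by the bins, with $(y_j,z)$ in the set $\mathcal G$ of bin $j$ for each $j$. Every inequality valid for one of these sets is valid for the joint model. Hence Theorems 3(b) and 2, with a cover for a lifted scenario, give WLM's Theorems 4 and 5.

## 6. Concluding Remarks

When the reference point is infeasible, the fixings (6) partition the feasible set into $n$ classes. The $r$th coefficient is chosen to make the inequality hold on the $r$th class. Later coefficients do not affect that class, because their terms cancel from the two sides of (5). This is why the stages of lifting need no separate proofs.

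## References

Balas, E., Jeroslow, R., 1972. Canonical cuts on the unit hypercube. SIAM Journal on Applied Mathematics 23 (1), 61–69.

Chen, W.-K., Dai, Y.-H., 2018. On the complexity of sequentially lifting cover inequalities for the knapsack polytope. arXiv:1811.10010.

Gu, Z., Nemhauser, G. L., Savelsbergh, M. W. P., 1998. Lifted cover inequalities for 0-1 integer programs: Computation. INFORMS Journal on Computing 10 (4), 427–437.

Ho-Nguyen, N., Kılınç-Karzan, F., Küçükyavuz, S., Lee, D., 2020. Strong formulations for distributionally robust chance-constrained programs with left-hand side uncertainty under Wasserstein ambiguity. arXiv:2007.06750.

Kaparis, K., Letchford, A. N., 2008. Local and global lifted cover inequalities for the 0–1 multidimensional knapsack problem. European Journal of Operational Research 186 (1), 91–103.

Küçükyavuz, S., Jiang, R., 2021. Chance-constrained optimization under limited distributional information: A review of reformulations based on sampling and distributional robustness. arXiv:2101.08746.

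Luedtke, J., 2014. A branch-and-cut decomposition algorithm for solving chance-constrained mathematical programs with finite support. Mathematical Programming 146, 219–244.

Nemhauser, G. L., Wolsey, L. A., 1988. Integer and Combinatorial Optimization. Wiley.

Padberg, M. W., 1975. A note on zero-one programming. Operations Research 23 (4), 833–837.

Qiu, F., Ahmed, S., Dey, S. S., Wolsey, L. A., 2014. Covering linear programming with violations. INFORMS Journal on Computing 26 (3), 531–546.

Song, Y., Luedtke, J. R., Küçükyavuz, S., 2014. Chance-constrained binary packing problems. INFORMS Journal on Computing 26 (4), 735–747.

Wang, S., Li, J., Mehrotra, S., 2021. Chance-constrained multiple bin packing problem with an application to operating room planning. INFORMS Journal on Computing.

Wang, S., Li, J., Mehrotra, S., 2022. A solution approach to distributionally robust joint-chance-constrained assignment problems. INFORMS Journal on Optimization, doi:10.1287/ijoo.2021.0060. The accepted manuscript omits "joint" from the title.

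Wolsey, L. A., 1976. Facets and strong valid inequalities for integer programs. Operations Research 24 (2), 367–372.

Yang, H., Jiang, N., Lyu, G., 2026. Contextual distributionally robust chance-constrained programs: Exact reformulations and valid inequalities. arXiv:2609.23739.

## Appendix A: Proofs of the Theorems

### A.1. Proof of Theorem 1

Let $(y,z)$ be binary and satisfy (3a). By (2), row $\omega$ of (3b) says $y\in\mathcal Q_\omega$ when $z_\omega=1$. When $z_\omega=0$, it says $\xi^\omega\cdot y\le M^\omega$. So it suffices to check this last bound on $\mathcal G$. Lemma 1 gives $k\in\{k_1,\dots,k_q\}$ with $y\in\mathcal Q_k$, and then $\xi^\omega\cdot y\le m^\omega(k)\le M^\omega$.

For the second claim, the largest $z$ that can accompany a given $y\in\mathcal Y$ is the indicator of $\{\omega:y\in\mathcal Q_\omega\}$. Hence $y$ extends to a point of $\mathcal G$ exactly when it satisfies (1d). □

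### A.2. Proof of Theorem 2

Put $u_r=r-1$ for $r\in\mathcal C\setminus\mathcal D$. Then, for every position $r$,

$$u_r+a_r(1-v_r^\circ)=\sum_{s\le r}a_sv_s^\circ-1.\tag{8}$$

Indeed, on $\mathcal C\setminus\mathcal D$ both sides equal $r-1$, and on the other three blocks (8) is a rearrangement of (7a), (7b) and (7c).

Let $(y,z)\in\mathcal G$ have $v\ne v^\circ$, and let $r$ be the last position at which $v$ and $v^\circ$ differ. Then (6) holds, and $\sum_{s<r}a_sv_s\le u_r$ in each case:

- If $r\in\mathcal C\setminus\mathcal D$, the sum has $r-1$ terms, each at most $1$.
- If $r$ is any other item, (6) gives $z_\omega=1$, and hence $y\in\mathcal Q_\omega$, for all $\omega\in\mathcal A$. So $y$ is feasible for every problem defining $u_r$.
- If $r$ is a scenario, $(y,z)$ is feasible for the problem defining $u_r$ by Theorem 1. The sum is an integer, so rounding down preserves the bound.

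By (6) and (8),

$$a\cdot v\ \le\ u_r+a_r(1-v_r^\circ)+\sum_{s>r}a_sv_s^\circ\ =\ a\cdot v^\circ-1 .$$

Thus (5) holds at every point of $\mathcal G$ with $v\ne v^\circ$, and it plainly fails when $v=v^\circ$.

Finally, let $\mathcal C$ be a cover for some $\omega\in\mathcal A$. Then $v=v^\circ$ gives $z_\omega=1$ and $\xi^\omega\cdot y>m^\omega(\omega)$, which is impossible in $\mathcal G$ by (2). □

### A.3. Proof of Theorem 3

Except at the scenario position $r=n$, the proof in A.2 uses only that $v\in\mathcal F_\omega$. At $r=n$ it needs $f(y)\le u_n$. This is immediate in (a) and follows from Lemma 1 in (b). Both validity claims follow.

For the facet claim, we choose for each $r$ a point $v^r\in\mathcal F_\omega$ that satisfies (6) and has partial sum exactly $u_r$. If $r\in\mathcal C$, setting coordinate $r$ of $v^\circ$ to zero gives a point of $\mathcal F_\omega$, because $\mathcal C$ is minimal and $|\mathcal C|-1\le\rho$. For $r\in\mathcal C\setminus\mathcal D$, take this point as $v^r$. For $r\in\mathcal D$, it shows that the lifting problem is feasible. The problems for $\mathcal I\setminus\mathcal C$ are feasible by assumption, and the problem for $r=n$ is feasible since $0\in\mathcal Y$. In these three cases, let $v^r$ be an optimal solution.

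By (8), every $v^r$ satisfies (5) with equality. By (6), the vectors $v^r-v^\circ$ form a triangular matrix with diagonal entries $\pm1$. Hence $v^1,\dots,v^n$ are affinely independent. The polytope $conv(\mathcal F_\omega)$ has dimension $n$, as it contains $0$ and all unit vectors. So (5) defines a facet. □

### A.4. Proof of Theorem 4

Every cut is valid for the reformulation. For probability cuts this follows from (3a), and for lifted cover inequalities from Theorems 2 and 3. After the reset, a feasibility cut is added only if $\hat y_j$ violates (1d). It removes only binary vectors $y_j\ge\hat y_j$, and these also violate (1d) because the weights are nonnegative.

If no bin fails the test, the reset point is feasible and its cost equals the LP value of the node. Therefore every incumbent is feasible, and no discarded node contains a feasible point cheaper than the incumbent.

The search tree is finite because each branching fixes a binary variable. Each re-solve at a node follows the addition of a feasibility cut or an inequality (4) that was violated, and so is new at that node. There are finitely many such cuts, since each is determined by a bin, subsets of $\mathcal I$ and $\Omega$, an ordering, and one of the rules of Section 3. The algorithm therefore stops with the stated output. □
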